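# Eliminating the Weight in Weighted Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted complementarity problem (WCP) replaces the condition $x\circ s=0$ by $x\circ s=w$. We prove that the weight can always be removed, exactly and without losing monotonicity, by passing to a larger semidefinite cone. For every Euclidean Jordan algebra and every weight in its cone of squares, there is a system of linear equations, independent of the other data, that turns each monotone WCP with this weight into a monotone semidefinite complementarity problem with zero weight. A monotone affine WCP thereby becomes a semidefinite program, and strict feasibility is preserved. The order of the matrices is bounded independently of the weight, and it is at most linear in the number of blocks when the algebra is a product of blocks of bounded dimension. The proof uses compactness and gives no explicit size bound for a single large block.

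**Keywords** Weighted complementarity problem · Symmetric cone · Semidefinite representation · Positive semidefinite factorization · Monotonicity

**Mathematics Subject Classification** 90C33 · 90C22 · 14P10

## 1 Introduction

Potra [12] proposed the weighted complementarity problem (WCP) as a model for equilibria. Its data are a Euclidean Jordan algebra $(\mathbb V,\langle\cdot,\cdot\rangle,\circ)$ with cone of squares $\mathcal K$, a weight $w\in\mathcal K$, and a continuously differentiable map $F:\mathbb V\times\mathbb V\times\mathcal R^m\to\mathbb V\times\mathcal R^m$. One seeks $(x,s,y)$ with

$$\text{(WCP)}\qquad x\in\mathcal K,\quad s\in\mathcal K,\quad F(x,s,y)=0,\quad x\circ s=w.\tag{1.1}$$

We call the problem monotone if it satisfies the usual Assumption 3.1 below. For real symmetric matrices and zero weight, (1.1) is the semidefinite complementarity problem

$$\text{(SDCP)}\qquad Y\in\mathcal S^N_+,\quad Z\in\mathcal S^N_+,\quad \tilde F(Y,Z,y)=0,\quad\langle Y,Z\rangle=0.\tag{1.2}$$

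WCP has been studied as an extension of the unweighted problem that needs its own theory. Potra [12, 13] gave interior-point methods on the nonnegative orthant. Chi, Gowda and Tao [2] obtained existence results on Euclidean Jordan algebras. Interior weights appear earlier in the work of Monteiro and Pang [11] and Yoshise [19]. Tang and Zhang [17] designed a smoothing Newton algorithm for the general problem (1.1), motivated by its greater modeling power. For unweighted problems much more is available, including polynomial interior-point methods [9], a reduction of monotone affine problems to conic programs [8], and a polynomial smoothing Newton method for symmetric cone programming [3].

This raises a basic question: can a weight express anything that an unweighted monotone problem cannot? For $\mathbb V=\mathcal R$ it cannot, because $x,s\ge0$ and $xs=w$ hold exactly when

$$Y=\begin{pmatrix}x&\sqrt w\\ \sqrt w&s\end{pmatrix},\qquad Z=\begin{pmatrix}s&-\sqrt w\\ -\sqrt w&x\end{pmatrix}$$

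are positive semidefinite and orthogonal. For matrices this device fails, since $YZ=0$ then forces $x$ to commute with $w$.

General representation theory does not settle the question either. Juditsky and Nemirovski [7] reduce a monotone variational inequality to a conic program once a conic representation of its operator is given. Such representations cannot be taken for granted, because convex semialgebraic sets need not be semidefinite representable [1, 15]. The curvature criteria of Helton and Nie [6] concern compact sets, whereas the set defined by $x\circ s=w$ is unbounded.

In this paper we answer the question for all symmetric cones, including the exceptional one, and all weights, including singular ones. Given $\mathbb V$ and $w\in\mathcal K$, we obtain affine maps $\pi$ and $G$, **independent of $F$**, such that $\tilde F(Y,Z,y):=(F(\pi(Y,Z),y),G(Y,Z))$ has the following properties:

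- the solutions of (1.1) are exactly the points $(\pi(Y,Z),y)$ with $(Y,Z,y)$ solving (1.2), and (1.2) is monotone whenever (1.1) is;
- if $F$ is monotone and affine, then (1.1) reduces to a semidefinite program, and (1.2) is strictly feasible whenever (1.1) is;
- $N$ is bounded in terms of $\mathbb V$ alone, and is $\mathcal O(\dim\mathbb V)$ if the simple ideals of $\mathbb V$ have bounded dimension.

We do not estimate $N$ for a large simple algebra, so no polynomial-size reduction is claimed in that case.

The main step is a positive semidefinite factorization of the infinite matrix $-\langle x-x',s-s'\rangle$, indexed by the solutions of $x\circ s=w$ in $\mathcal K\times\mathcal K$. The passage from factorizations to lifts follows the idea of Yannakakis [18] and of Gouveia, Parrilo and Thomas [5]. Our localization is an ultrafilter version of Scheiderer's tensor evaluation method [16]. The new ingredients are a normal form for the equation $x\circ s=w$ and an induction over the scales that occur in it.

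Section 2 collects facts on Jordan algebras. Section 3 introduces the matrix to be factorized and the normal form. The factorization is proved in Sect. 4 and applied to WCP in Sect. 5. Section 6 concludes.

We write $\mathcal S^N$ for the real symmetric matrices of order $N$, with the trace inner product, and $\mathcal S^N_+$ for the positive semidefinite ones. We put $n:=\dim\mathbb V$ and $\kappa(t):=1/\cosh t$. Derivatives of functions of $t$ are denoted by dots. A prime marks a second point, except in the Jacobians $F'$ and $\tilde F'$.

## 2 Euclidean Jordan Algebra

We use the inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$ and denote the unit by $\mathbf e$. Let $\mathcal L_xs:=x\circ s$ and $\mathcal P_x:=2\mathcal L_x^2-\mathcal L_{x^2}$. The following facts are in [4, Chaps. III–V].

(i) The cone $\mathcal K$ is self-dual, and its extreme rays are spanned by the primitive idempotents. The operator $\mathcal L_x$ is symmetric, and it is positive semidefinite for $x\in\mathcal K$. If $x,s\in\mathcal K$ are orthogonal, then $x\circ s=0$.

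(ii) We have $\mathcal P_x\mathcal K\subseteq\mathcal K$, with equality for invertible $x$.

(iii) Each $x$ has a spectral decomposition $x=\sum_ax_af_a$ in a Jordan frame $\{f_a\}$. The frame gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{a\le b}\mathbb V_{ab}$ with $\mathbb V_{aa}=\mathcal Rf_a$. On $\mathbb V_{ab}$, the operators $\mathcal L_x$ and $\mathcal P_x$ are multiplication by $(x_a+x_b)/2$ and $x_ax_b$.

(iv) The algebra is a direct sum of simple ideals. Automorphisms act transitively on the primitive idempotents of each simple ideal. Up to isomorphism, there are finitely many simple algebras of each dimension.

For a primitive idempotent $c$, define

$$(g,h)_c:=\langle\mathcal L_cg,h\rangle,\qquad Q_c(h):=\mathcal P_hc\in\mathcal K\qquad(g,h\in\mathbb V).$$

The form $(\cdot,\cdot)_c$ is symmetric and positive semidefinite. The next lemma lets us treat all algebras at once.

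**Lemma 1** *If $(g,g)_c=1$, then the quadratic form $h\mapsto\langle Q_c(g),Q_c(h)\rangle-(g,h)_c^2$ is positive semidefinite.*

*Proof* For invertible $h$, the element $Q_c(h)$ spans an extreme ray. Hence $\|Q_c(h)\|=\mathrm{Tr}\,Q_c(h)=(h,h)_c$, and by continuity this holds for all $h$. Let $B$ be the symmetric bilinear form with $B(h,h)=\langle Q_c(g),Q_c(h)\rangle\ge0$. Differentiating $\|Q_c(\cdot)\|^2=(\cdot,\cdot)_c^2$ at $g$ in the direction $h$ gives $B(g,h)=(g,h)_c$. In particular $B(g,g)=1$, and the claim is the Cauchy–Schwarz inequality for $B$. □

## 3 Basic Ideas of the Reformulation

### 3.1 The Weighted Complementarity Set

Monotonicity of WCP has the same meaning here as in [17].

**Assumption 3.1** At every point, $F'_y$ has rank $m$, and $F'(x,s,y)(\Delta x,\Delta s,\Delta y)=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.

The map $F$ plays no further role until Sect. 5. We study the set

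$$\Gamma_w:=\{(x,s)\in\mathcal K\times\mathcal K:\ x\circ s=w\}.$$

By [17, Theorem 2] with $\tau=0$, it is the zero set of

$$\phi(x,s):=x+s-\sqrt{(x-s)^2+4w}.$$

Consequently, for every $d\in\mathbb V$,

$$p(d):=\tfrac12\big(\sqrt{d^2+4w}+d,\ \sqrt{d^2+4w}-d\big)\in\Gamma_w.\tag{3.1}$$

For $p=(x,s)$ and $p'=(x',s')$, put $[p,p']:=\langle x,s'\rangle+\langle x',s\rangle$.

**Lemma 2** *Let $p_0=(x_0,s_0)\in\mathbb V\times\mathbb V$.*

(i) *If $[p_0,\cdot]$ is bounded below on $\Gamma_w$, then $p_0\in\mathcal K\times\mathcal K$. If it is constant on $\Gamma_w$, then $p_0=0$.*

(ii) *If $\langle x_0,s_0\rangle=0$, then $\inf_{p\in\Gamma_w}[p_0,p]\le0$.*

*Proof* For $d\in\mathcal K$ and $t\to\infty$, we have $p(td)/t\to(d,0)$ and $p(-td)/t\to(0,d)$. Self-duality gives the first claim in (i), and applying it to $\pm p_0$ gives the second.

For (ii), the point $p=p(t(x_0-s_0))$ has the form $tp_0+(h,h)$. Taking the inner product of its two components gives $\mathrm{Tr}\,w=t[p_0,p]+\|h\|^2$. Hence $[p_0,p]\le\mathrm{Tr}\,w/t$ for all $t>0$. □

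A real function on $P\times P$, where $P$ is any set, is called a *kernel*. It is *separable* if it is a finite sum of products $f(p)f'(p')$. No regularity of $f$ and $f'$ is required. It is *sos* if it is a finite sum of squares of separable kernels.

A *factorization of order $N$* is a representation $\langle Y(p),Z(p')\rangle$ with $Y,Z:P\to\mathcal S^N_+$. Every sos kernel has one, since $(f^Tf')^2=\langle ff^T,f'f'^T\rangle$ for vectors $f,f'$, and factorizations can be added block-diagonally.

If $M(p)$ is a positive semidefinite operator on $\mathbb V$ and $h(p')\in\mathbb V$, then

$$\langle M(p)h(p'),h(p')\rangle=\|M(p)^{1/2}h(p')\|^2\tag{3.2}$$

is sos and has a factorization of order $n$. This covers $\langle x(p),s(p')\rangle$ for any $\mathcal K$-valued $x$ and $s$: take $M=\mathcal L_x$ and $h=\sqrt s$.

Our goal is to factorize the kernel

$$\Sigma_w(p,p'):=[p,p']-2\,\mathrm{Tr}\,w=-\langle x-x',s-s'\rangle,\qquad p,p'\in\Gamma_w.\tag{3.3}$$

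### 3.2 A Normal Form for Primitive Weights

Fix a primitive idempotent $c$. Let $P_c$ be the set of all $x=\sum x_af_a\in\mathcal K$ such that $\langle c,f_a\rangle=0$ whenever $x_a=0$. A Peirce component $c_{ab}$ of $c$ vanishes if $\langle c,f_a\rangle=0$ or $\langle c,f_b\rangle=0$. So for $x\in P_c$, the minimum-norm solution of $x\circ s=c$ is

$$s_c(x):=\sum_{c_{ab}\ne0}\frac{2}{x_a+x_b}\,c_{ab}.$$

**Lemma 3** *For each $x\in P_c$, there are $\bar x\in\mathcal K$ and at most $n$ triples $(\omega_i,\ell_i,h_i)$, with $\omega_i>0$, $\ell_i\in\mathcal R$ and $h_i\in\mathbb V$, such that*

$$x=\bar x+\sum_i\omega_i\mathrm e^{\ell_i}Q_c(h_i),\qquad s_c(x)=\sum_i\omega_i\mathrm e^{-\ell_i}Q_c(h_i),\tag{3.4}$$

$$(h_i,h_k)_c=\kappa(\ell_i-\ell_k),\qquad\Big(\sum_i\omega_ih_i,\,\cdot\Big)_c=(\mathbf e,\cdot)_c.\tag{3.5}$$

*Proof* Put $v_a:=\sqrt{\langle c,f_a\rangle}$. All vectors, matrices and sums over $a,b$ below involve only the indices with $v_a>0$. For a vector $g$ and a symmetric matrix $M$, define

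$$\iota g:=\sum_a\frac{g_a}{v_a}f_a,\qquad\Theta(M):=\sum_{a\le b}\frac{M_{ab}}{v_av_b}c_{ab}.$$

Then $(\iota g,\iota\tilde g)_c=g^T\tilde g$, $\Theta(gg^T)=Q_c(\iota g)$, and $(\iota v,\cdot)_c=(\mathbf e,\cdot)_c$.

Let $X:=\mathrm{diag}(x_a)$ and $S_{ab}:=2v_av_b/(x_a+x_b)$. The matrix $X$ is positive definite, $S=2\int_0^\infty\mathrm e^{-tX}vv^T\mathrm e^{-tX}dt$ is positive semidefinite, and

$$XS+SX=2vv^T,\qquad x-\Theta(X)\in\mathcal K,\qquad\Theta(S)=s_c(x).$$

By simultaneous diagonalization, there is a basis $\{g_i\}$ with $X=\sum g_ig_i^T$ and $S=\sum\lambda_ig_ig_i^T$, where $\lambda_i\ge0$. Choose its signs so that $v=\sum\beta_ig_i$ with $\beta_i\ge0$. Comparing the coefficients of $g_ig_k^T$ in $XS+SX=2vv^T$ gives

$$(\lambda_i+\lambda_k)\,g_i^Tg_k=2\beta_i\beta_k,\qquad\text{and in particular}\qquad\beta_i=\sqrt{\lambda_i}\,\|g_i\|.$$

For $\lambda_i>0$, set $h_i:=\iota g_i/\|g_i\|$, $\omega_i:=\sqrt{\lambda_i}\|g_i\|^2$ and $\mathrm e^{-\ell_i}:=\sqrt{\lambda_i}$. The indices with $\lambda_i=0$ contribute only to $\bar x$. Substitution gives (3.4) and (3.5). □

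Choose such a representation for every $x\in P_c$. For $x,x'\in P_c$, put $\gamma_{ij}:=(h_i,h'_j)_c$, $\omega_{ij}:=\omega_i\omega'_j$ and

$$\sigma:=\sum_{i,k}\omega_i\omega_k\kappa(\ell_i-\ell_k)+\sum_{j,l}\omega'_j\omega'_l\kappa(\ell'_j-\ell'_l)+2\sum_{i,j}\omega_{ij}\big[\gamma_{ij}^2\cosh(\ell_i-\ell'_j)-2\gamma_{ij}\big].\tag{3.6}$$

We call the first two sums *pure* and the third *mixed*. By (3.5), both pure sums equal $1$, and so does $\sum\omega_{ij}\gamma_{ij}$. Hence (3.4) yields

$$\begin{aligned}\langle x,s_c(x')\rangle+\langle x',s_c(x)\rangle-2={}&\sigma+\langle\bar x,s_c(x')\rangle+\langle\bar x',s_c(x)\rangle\\&+2\sum_{i,j}\omega_{ij}\cosh(\ell_i-\ell'_j)\big[\langle Q_c(h_i),Q_c(h'_j)\rangle-\gamma_{ij}^2\big].\end{aligned}\tag{3.7}$$

The kernel $\omega_{ij}\cosh(\ell_i-\ell'_j)$ is a sum of two separable squares. By Lemma 1 and (3.2), all terms on the right of (3.7) other than $\sigma$ are therefore sos.

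For finitely supported real distributions $\alpha,\beta$ on $\mathcal R$, write $\langle\alpha,\beta\rangle_f:=\iint f(t-t')\,\alpha(dt)\beta(dt')$. The Fourier transform of $\kappa$ is the positive function $\pi/\cosh(\pi\zeta/2)$, so

$$\langle\alpha,\alpha\rangle_\kappa>0\quad\text{whenever }\alpha\ne0.\tag{3.8}$$

For arbitrary real data, with $\alpha=\sum\omega_i\delta_{\ell_i}-\sum\omega'_j\delta_{\ell'_j}$, completing squares in (3.6) gives

$$\sigma=\langle\alpha,\alpha\rangle_\kappa+2\sum_{i,j}\omega_{ij}\cosh(\ell_i-\ell'_j)\big[\gamma_{ij}-\kappa(\ell_i-\ell'_j)\big]^2.\tag{3.9}$$

Thus $\sigma\ge0$. However, (3.9) is not an sos representation, because $\kappa(\ell_i-\ell'_j)$ is not separable. The next section replaces $\kappa$ by separable functions that agree with it on all pure terms.

## 4 The Factorization Theorem

### 4.1 Local Sums of Squares

Fix a set $P$ and two ultrafilters $\mathcal U,\mathcal U'$ on it. A function of $p$ alone is a *left function*, and a function of $p'$ alone is a *right function*. Positivity, boundedness and limits are understood along $\mathcal U$ for left functions and along $\mathcal U'$ for right functions.

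Let $\mathcal A$ be the algebra of separable kernels, two of which are identified if they agree on a rectangle with sides in $\mathcal U$ and $\mathcal U'$. We write $f\succeq g$ if $f-g$ is a sum of squares in $\mathcal A$. Such inequalities may be added, and they may be multiplied by sums of squares. A *monomial* is a product of a positive left function and a positive right function. Its real powers are monomials, so every monomial is a square.

Let $\mathcal B\subseteq\mathcal A$ be the subalgebra generated by the bounded left and right functions. The iterated limit is a homomorphism $b\mapsto b^0$ from $\mathcal B$ to $\mathcal R$. Put $\mathfrak m:=\{b\in\mathcal B:b^0=0\}$. For $H\succeq0$, let

$$\mathcal D(H):=\{f\in\mathcal A:\ f^2\preceq CH\text{ for some real }C>0\}.$$

We write $\mathfrak m\mathcal D(H)$ for the finite sums of products $bf$, and $o(H)$ for any finite sum of products $bfg$, where $b\in\mathfrak m$ and $f,g\in\mathcal D(H)$. If $u$ is a left function minus a right function, then $\mathrm e^u$ is a monomial, and we put $D_u:=\mathrm e^{u/2}-\mathrm e^{-u/2}$.

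**Lemma 4** *Let $\varepsilon>0$ be real and $H\succeq0$.*

(i) *If $b\in\mathcal B$, then $b^0-\varepsilon\preceq b\preceq b^0+\varepsilon$.*

(ii) *$\mathcal D(H)$ is a $\mathcal B$-module, and $-\varepsilon H\preceq o(H)\preceq\varepsilon H$.*

(iii) *For monomials $a,b$, we have $(a-\sqrt{ab})^2\preceq(a-b)^2$.*

(iv) *We have $\mathrm e^{\pm u/2}-1\in\mathcal D(D_u^2)$ and $\mathrm e^{\pm(u-v)/4}-1\in\mathcal D(D_u^2+D_v^2)$.*

*Proof* The element $b-b^0$ is a finite sum of terms $f$, $f'$ and $ff'$, where $f$ and $f'$ are left and right functions with limit zero. A positive one-sided function is a square, and $\pm2ff'\preceq f^2+f'^2$. This proves (i).

Part (ii) follows from (i), from $(f+g)^2\preceq2f^2+2g^2$, and from $4bfg=b(f+g)^2-b(f-g)^2$.

In (iii), the difference of the two sides is $(\sqrt a-\sqrt b)^2(b+2\sqrt{ab})$.

For (iv), apply (iii) first to $a=\mathrm e^{\pm u/2}$, $b=1/a$, and then to $a=\mathrm e^{\pm u/2}$, $b=\mathrm e^{\mp v/2}$. □

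### 4.2 The Main Estimate

We now regard (3.6) as an element of $\mathcal A$ built from general data. The indices, called *atoms*, range over finite sets $I$ and $J$. The $\omega_i>0$ and $\ell_i$ ($i\in I$) are left functions, the $\omega'_j>0$ and $\ell'_j$ ($j\in J$) are right functions, and the $\gamma_{ij}$ are arbitrary elements of $\mathcal B$. Part (b) of the next lemma is needed only to carry the induction.

**Lemma 5** (a) *We have $\sigma\succeq0$.*

(b) *Suppose that all $\omega_i,\omega'_j$ are bounded. Let $L,L'$ be left and right functions with $|\ell_i-L|\to\infty$ and $|\ell'_j-L'|\to\infty$ for all atoms. For an integer $r\ge1$, put*

$$T_r:=\sum_{\ell_i-L\to-\infty}\omega_i\mathrm e^{r(\ell_i-L)},\qquad T'_r:=\sum_{\ell'_j-L'\to-\infty}\omega'_j\mathrm e^{r(\ell'_j-L')}.$$

*Then $T_r-T'_r\in\mathfrak m\mathcal D(\sigma+D_{L-L'}^2)$.*

*Proof* We use induction on $|I|+|J|$. Denote the pure sums by $\rho^2$ and $\rho'^2$, with $\rho,\rho'\ge0$. Then $\omega_i\le\rho$ and $\omega'_j\le\rho'$. If $I$ or $J$ is empty, then $\sigma=\rho^2+\rho'^2$, and both claims are immediate.

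Otherwise, divide the $\omega_i$ by $\rho$ and the $\omega'_j$ by $\rho'$, and mark the resulting quantities by hats. Then $\hat T_r,\hat T'_r\in\mathfrak m$, and

$$\sigma=(\rho-\rho')^2+\rho\rho'\hat\sigma,$$

$$T_r-T'_r=(\rho-\sqrt{\rho\rho'})\hat T_r-(\rho'-\sqrt{\rho\rho'})\hat T'_r+\sqrt{\rho\rho'}\,(\hat T_r-\hat T'_r).$$

In (b) we have $\rho\rho'\in\mathcal B$. By Lemma 4(iii), both claims therefore pass from $\hat\sigma$ to $\sigma$, and we may assume $\rho=\rho'=1$. If now $\sigma\succeq c$ for a real $c>0$, then $1\in\mathcal D(\sigma)$ and both claims hold. We exclude this case from here on. Below, $c,c_1,C$ denote positive real constants.

**Step 1: two clusters have the same limit.** Partition $I$ into *clusters* by putting $i$ and $k$ together when $\ell_i-\ell_k$ is bounded, and partition $J$ likewise. Call clusters $A\subseteq I$ and $B\subseteq J$ *joined* if $(\omega_{ij}\gamma_{ij})^0\ne0$ for some $i\in A$, $j\in B$.

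Suppose that some cluster is joined to two others, through pairs $(i,j)$ and $(k,l)$. With $a=\ell_i-\ell'_j$ and $b=\ell_k-\ell'_l$, Lemma 4(i) gives $\sigma\succeq c(\cosh a+\cosh b)-C$. Exactly one of $\ell_i-\ell_k$ and $\ell'_j-\ell'_l$ is bounded. After exchanging the pairs if necessary, we have $\mathrm e^{(b-a)/2}\in\mathfrak m$. Then

$$\cosh a+\cosh b\succeq\tfrac12(\mathrm e^a+\mathrm e^{-b})\succeq\mathrm e^{(a-b)/2}\succeq(C+1)/c,$$

which is the excluded case. So each cluster is joined to at most one other.

Let $\sigma_{AB}$ be (3.6) restricted to the atoms in $A$ and $B$. Pure terms are squares, and a mixed term between clusters that are not joined is $\succeq-4\omega_{ij}\gamma_{ij}\in\mathfrak m$. Hence, for every $\varepsilon>0$,

$$\sigma\succeq\sum_{A,B\text{ joined}}\sigma_{AB}+\sum_{i\in I\text{ in an unjoined cluster}}\omega_i^2-\varepsilon.\tag{4.1}$$

For a joined pair, choose left and right functions $L_0,L'_0$ such that $t_i:=\ell_i-L_0$ and $t'_j:=\ell'_j-L'_0$ are bounded for $i\in A$ and $j\in B$. Put

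$$u:=L_0-L'_0,\qquad t_{ij}:=t_i-t'_j,\qquad\mu:=\sum_{i\in A}\omega_i\delta_{t_i},\qquad\mu':=\sum_{j\in B}\omega'_j\delta_{t'_j}.$$

Then $\sigma_{AB}=b+b_+\mathrm e^u+b_-\mathrm e^{-u}$, where $b,b_\pm\in\mathcal B$ and $b_\pm^0>0$. By adding a real constant to $L'_0$, we arrange that $b_+^0=b_-^0$. Since $\mathrm e^u+\mathrm e^{-u}\succeq2$, we obtain

$$\sigma_{AB}\succeq\beta_{AB}-\varepsilon\quad\text{for all }\varepsilon>0,\qquad\text{where }\beta_{AB}:=b^0+b_+^0+b_-^0.$$

The number $\beta_{AB}$ is the value of (3.9) at the limit data, with positions $t_i^0$ and $t_j'^0$. In particular it is nonnegative.

As $\sigma\succeq c$ is excluded, (4.1) shows that all $\beta_{AB}$ vanish and that $\omega_i^0=0$ in the unjoined clusters of $I$. Since $\rho=1$, some $\omega_i^0$ is positive, so a joined pair exists. Fix one such pair $(A,B)$. By (3.8) and (3.9),

$$\mu^0=\mu'^0\ne0,\qquad\gamma_{ij}^0=\kappa(t_{ij}^0)\ \text{ if }i\in A,\ j\in B,\ \omega_{ij}^0>0.\tag{4.2}$$

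Since $A$ and $B$ are joined only to each other,

$$\omega_{ij}\gamma_{ij}\in\mathfrak m\quad\text{if exactly one of }i\in A,\ j\in B\text{ holds.}\tag{4.3}$$

Finally, add $\log(\mu(\mathrm e^t)/\mu(1))$ to $L_0$ and $\log(\mu'(\mathrm e^t)/\mu'(1))$ to $L'_0$. These shifts are bounded and have the same limit. So (4.2) persists, and we also have

$$\mu(\mathrm e^t-1)=\mu'(\mathrm e^t-1)=0.\tag{4.4}$$

From now on, $D:=D_u$ and $\Delta:=\mu-\mu'$.

**Step 2: a lower bound for $\sigma_{AB}$.** An *exponential polynomial* is a Laurent polynomial in $\mathrm e^t$ with coefficients in $\mathcal B$. Let $d:=|A|+|B|\ge2$ and

$$q(\xi):=\prod_{i\in A}(\xi-\mathrm e^{t_i})\prod_{j\in B}(\xi-\mathrm e^{t'_j}).$$

This polynomial is monic, and $q(0)$ is invertible in $\mathcal B$. Hence each exponential polynomial $f$ is congruent modulo $q(\mathrm e^t)$ to a unique sum $\sum_{r=0}^{d-1}b_r(f)(\mathrm e^t-1)^r$ with $b_r(f)\in\mathcal B$. Put $g_r:=\Delta((\mathrm e^t-1)^r)$ for $0\le r<d$. Then $g_1=0$ by (4.4). Since $\Delta$ annihilates the multiples of $q(\mathrm e^t)$,

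$$\Delta(f)=\sum_{r\ne1}b_r(f)\,g_r,\qquad b_r(f)^0=\Lambda_r(f^0).\tag{4.5}$$

Here $\Lambda_r(f^0)$ is the coefficient of $(\mathrm e^t-1)^r$ in the Hermite interpolant of $f^0$, in the variable $\mathrm e^t$, at the roots of $q^0$. Thus $\Lambda_r$ is a real distribution supported on the points $t_i^0,t_j'^0$.

Define also $\Lambda_*(f):=\mu^0(\dot f)$. The distributions $\Lambda_r$ ($r\ne1$) and $\Lambda_*$ are linearly independent. Indeed, the $\Lambda_r$ are dual to the powers of $\mathrm e^t-1$, and $\Lambda_*(\mathrm e^t-1)>0$.

We claim that

$$\sigma_{AB}\succeq cH,\qquad H:=D^2+\sum_{r\ne1}g_r^2.\tag{4.6}$$

Let $\mathcal T$ be the finite set of differences of the points $t_i^0,t_j'^0$ ($i\in A$, $j\in B$), and fix a real $R>\max_{t\in\mathcal T}\cosh t$. For an integer $M\ge1$ and a real $\lambda>0$, define

$$E(t):=\Big(1-\frac{\cosh t}R\Big)^M\prod_\theta\Big(1-\frac{\cosh t}{\cosh\theta}\Big),\qquad z:=\frac{1-E}{\cosh},\qquad\chi:=z(1+E)+\frac{E^2}\lambda.$$

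The product runs over the one-sided functions $\theta=t_i-t_k$ ($i,k\in A$) and $\theta=t'_j-t'_l$ ($j,l\in B$). All three functions are polynomials in $\cosh t$ over $\mathcal B$, and $\chi(\theta)=\kappa(\theta)$ for each $\theta$. So the pure part of $\sigma_{AB}$ equals $\langle\mu,\mu\rangle_\chi+\langle\mu',\mu'\rangle_\chi$. For the mixed part we use, at $t=t_{ij}$ and $\gamma=\gamma_{ij}$,

$$\gamma^2\cosh t-2\gamma=(\gamma-z)^2\cosh t-2E(\gamma-z)-z(1+E)\succeq(\cosh t-\lambda)(\gamma-z)^2-\chi,$$

together with

$$2\cosh(t+u)=(2+D^2)\cosh t+2D\cosh(u/2)\sinh t.$$

With $y_{ij}:=\sqrt{\omega_{ij}}\,(\gamma_{ij}-z(t_{ij}))$, and all sums taken over $A\times B$, this gives

$$\begin{aligned}\sigma_{AB}\succeq{}&\langle\Delta,\Delta\rangle_\chi+2\sum(\cosh t_{ij}-\lambda)y_{ij}^2\\&+D^2\sum\omega_{ij}\gamma_{ij}^2\cosh t_{ij}+2D\cosh(u/2)\sum\omega_{ij}\gamma_{ij}^2\sinh t_{ij}.\end{aligned}\tag{4.7}$$

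Since $z^2\sinh$ is odd, the last sum equals

$$\langle\Delta,\mu'\rangle_{z^2\sinh}+2\sum\sqrt{\omega_{ij}}\,z(t_{ij})\sinh(t_{ij})\,y_{ij}+\sum y_{ij}^2\sinh t_{ij}.\tag{4.8}$$

If $\omega_{ij}^0>0$, then $t_j'^0=t_k^0$ for some $k\in A$ by (4.2), and so $z(t_{ij})^0=\kappa(t_{ij}^0)=\gamma_{ij}^0$. Hence $y_{ij}\in\mathfrak m$ for all $i,j$. As $\mu^0=\mu'^0$, the whole of (4.8) lies in $\mathfrak m$.

Put $H_1:=H+\sum y_{ij}^2$. By Lemma 4(iv), replacing $\cosh(u/2)$ by $1$ changes (4.7) by $o(H_1)$. Deleting the last sum in (4.8) then changes it by $o(H_1)$ as well. By (4.5), what remains is a quadratic form in $(g,D,y)$ with coefficients in $\mathcal B$. Replacing these coefficients by their limits gives $\sigma_{AB}\succeq\Phi(g,D,y)+o(H_1)$, where $\Phi$ is the real quadratic form

$$\begin{aligned}\Phi={}&\langle\Lambda,\Lambda\rangle_{\chi^0}+2D\langle\Lambda,\mu^0\rangle_{(z^0)^2\sinh}+D^2\langle\mu^0,\mu^0\rangle_\kappa\\&+2\sum\Big[(\cosh t_{ij}^0-\lambda)y_{ij}^2+2\sqrt{\omega_{ij}^0}\tanh(t_{ij}^0)\,Dy_{ij}\Big],\qquad\Lambda:=\sum_{r\ne1}g_r\Lambda_r.\end{aligned}$$

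As $M\to\infty$, the function $E^0$ and each of its derivatives tend to zero on $\mathcal T$. Let first $M\to\infty$ and then $\lambda\to0$. Using $\dot\kappa=-\kappa^2\sinh$ and $-\ddot\kappa=\kappa-2\kappa\tanh^2$, we see that the coefficients of $\Phi$ converge to those of

$$\langle\Lambda+D\Lambda_*,\Lambda+D\Lambda_*\rangle_\kappa+2\sum\cosh(t_{ij}^0)\Big[y_{ij}-\sqrt{\omega_{ij}^0}\,\dot\kappa(t_{ij}^0)D\Big]^2.$$

By (3.8) and the linear independence noted above, this form is positive definite in the real variables $(g,D,y)$. Fix $M$ and $\lambda$ so that $\Phi$ is positive definite too. Then $\Phi(g,D,y)\succeq2cH_1$ for some $c$, and Lemma 4(ii) proves (4.6).

**Step 3: the remaining atoms.** Let $\sigma_*$ be (3.6) restricted to $I\setminus A$ and $J\setminus B$. By induction, $\sigma_*\succeq0$. Put $W:=H+\sigma_*$.

For the remaining atoms, $t_k:=\ell_k-L_0$ and $t'_l:=\ell'_l-L'_0$ tend to $+\infty$ or $-\infty$. Accordingly, write

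$$\sigma=\sigma_{AB}+\sigma_*+\sigma_++\sigma_-,$$

where $\sigma_\pm$ collects the terms that pair an atom of $A$ or $B$ with an atom tending to $\pm\infty$. We show that $\sigma_-\succeq o(W)$. The same argument applies to $\sigma_+$ after changing the signs of all positions and of $L_0,L'_0$, which leaves $\sigma_*$ unchanged.

Let $\nu:=\sum\omega_k\delta_{t_k}$ and $\nu':=\sum\omega'_l\delta_{t'_l}$, where $k$ and $l$ run over the atoms tending to $-\infty$. By the induction hypothesis (b) and (4.5), for every $r\ge1$,

$$(\nu-\nu')(\mathrm e^{rt})\in\mathfrak m\mathcal D(W),\qquad\nu'(\mathrm e^{rt})\in\mathfrak m,\qquad\Delta(\mathrm e^{\pm rt})\in\mathcal D(W).\tag{4.9}$$

With $\xi=\mathrm e^t$, define

$$\vartheta:=\frac{\xi^2}{1+\xi^2}\Big(1-\prod_\theta\frac{\theta^2-\xi^2}{\theta^2+1}\Big),\qquad\chi_1:=2\xi(1-\vartheta)^2+\frac{2\vartheta^2}\xi,\qquad\chi_2:=4\xi(1-\vartheta)(2\vartheta-1).$$

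Now $\theta$ runs over the bounded one-sided functions $\mathrm e^{t_k-t_i}$ ($i\in A$) and $\mathrm e^{t'_l-t'_j}$ ($j\in B$). The product equals $1$ at $\xi^2=-1$. Hence $\vartheta,\chi_1,\chi_2$ are polynomials in $\xi$ over $\mathcal B$ without constant term. At each $\xi=\theta$ we have $\chi_1=2\xi/(1+\xi^2)=\kappa(t)$. So the pure part of $\sigma_-$ equals $2\langle\nu,\mu\rangle_{\chi_1}+2\langle\nu',\mu'\rangle_{\chi_1}$.

Consider the mixed term of $k$ and $j\in B$. With $\gamma=\gamma_{kj}$ and the monomial $\xi=\mathrm e^{t_k-t'_j}\in\mathfrak m$, it equals $\omega_{kj}\Psi$, where

$$\Psi:=(\xi\mathrm e^u+\xi^{-1}\mathrm e^{-u})\gamma^2-4\gamma.$$

Put

$$\zeta_1:=\mathrm e^{-u/2}\gamma-2\xi(1-\vartheta),\qquad\zeta_2:=\mathrm e^{u/2}\gamma-2\vartheta/\xi,\qquad a:=(1-\vartheta)\mathrm e^{-u/2}+\vartheta\mathrm e^{u/2}-1.$$

Expanding the squares gives $\Psi=\xi^{-1}\zeta_1^2+\xi\zeta_2^2-2\chi_1+4\gamma a$. Moreover,

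$$4\gamma a=4\zeta_1a+4\gamma(1-\mathrm e^{-u/2})a+8\xi(1-\vartheta)a.$$

By Lemma 4(iv), $a\in\mathcal D(W)$. The three terms on the right are handled as follows.

- The first satisfies $\xi^{-1}\zeta_1^2+4\zeta_1a\succeq-4\xi a^2=o(W)$.
- The second, multiplied by $\omega_{kj}$, is $o(W)$ by (4.3).
- The third equals $D\chi_2+o(W)$, because $a=(\vartheta-\frac12)D-\frac12(\mathrm e^{u/2}-1)(\mathrm e^{-u/2}-1)$.

Therefore $\omega_{kj}\Psi\succeq\omega_{kj}(-2\chi_1+D\chi_2)+o(W)$. The mixed term of $i\in A$ and $l$ satisfies the same inequality, with $\xi=\mathrm e^{t'_l-t_i}$ and with $-u,-D$ in place of $u,D$. Adding all terms, we find

$$\sigma_-\succeq2\langle\nu-\nu',\Delta\rangle_{\chi_1}+D\langle\nu-\nu',\mu'\rangle_{\chi_2}-D\langle\nu',\Delta\rangle_{\chi_2}+o(W).$$

For $f=\sum_{r\ge1}b_r\mathrm e^{rt}$ we have $\langle\alpha,\beta\rangle_f=\sum b_r\alpha(\mathrm e^{rt})\beta(\mathrm e^{-rt})$. By (4.9), the right side is thus $o(W)$. Together with (4.6), this yields

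$$\sigma\succeq cH+\sigma_*+o(W)\succeq c_1(H+\sigma_*),\tag{4.10}$$

which proves (a).

**Step 4: proof of (b).** Let $\mathcal D:=\mathcal D(\sigma+D_{L-L'}^2)$. By induction and (4.10), the atoms outside $A$ and $B$ contribute an element of $\mathfrak m\mathcal D$ to $T_r-T'_r$.

For the contribution of $A$ and $B$, put $\eta:=\mathrm e^{(L_0-L)/4}$ and $\eta':=\mathrm e^{(L'_0-L')/4}$. Each tends to $0$ or to $\infty$. By (4.10) and Lemma 4(iv), both $\eta/\eta'-1$ and $\eta'/\eta-1$ lie in $\mathcal D$. There are three cases.

- If both tend to $\infty$, the contribution is zero.
- If exactly one tends to $0$, then $\eta/\eta'$ or $\eta'/\eta$ lies in $\mathfrak m$, and Lemma 4(i) gives $1\in\mathcal D$. The contribution lies in $\mathfrak m\subseteq\mathfrak m\mathcal D$.
- If both tend to $0$, the contribution is $\eta^{4r}\Delta(\mathrm e^{rt})+(\eta^{4r}-\eta'^{4r})\mu'(\mathrm e^{rt})$. The first term lies in $\mathfrak m\mathcal D$ by (4.5) and (4.10). The second is a $\mathcal B$-multiple of $\eta-\eta'=\eta'(\eta/\eta'-1)\in\mathfrak m\mathcal D$.

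This proves (b) and finishes the induction. □

### 4.3 From Local to Global

**Theorem 1** *For every Euclidean Jordan algebra $\mathbb V$, there is an integer $N(\mathbb V)$ such that, for every $w\in\mathcal K$, the kernel $\Sigma_w$ has a factorization of order at most $N(\mathbb V)$. One may take $N(\mathbb V)$ to be the sum of the corresponding numbers for the simple ideals.*

*Proof* Fix a primitive idempotent $c$, and let $\Xi_c$ be the left side of (3.7), a kernel on $P_c\times P_c$. Take any two ultrafilters on $P_c$. On a suitable member of each, the number of atoms is constant. Each $\gamma_{ij}=\langle\mathcal L_c^{1/2}h_i,\mathcal L_c^{1/2}h'_j\rangle$ is an inner product of unit vectors, so it lies in $\mathcal B$. By Lemma 5(a) and (3.7), $\Xi_c$ is sos on some rectangle whose sides belong to the two ultrafilters.

The space $\beta P_c$ of ultrafilters is compact, and the ultrafilters containing a given set form an open subset. By compactness of $\beta P_c\times\beta P_c$, finitely many of these rectangles suffice for all pairs of ultrafilters. Taking principal ultrafilters, we see that they cover $P_c\times P_c$. Refine them to a finite partition into rectangles, multiply each local representation by the indicator function of its rectangle, and add. These indicators are separable squares, so $\Xi_c$ is sos on all of $P_c\times P_c$.

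The least order of a factorization of $\Xi_c$ is invariant under automorphisms. By fact (iv) of Sect. 2, it is at most some $N_0$ independent of $c$.

Now write $w=\sum_kw_kc_k$, with $w_k>0$ and at most $n$ primitive idempotents $c_k$. Let $(x,s)\in\Gamma_w$ with $x=\sum x_af_a$, and put $f:=\sum_{x_a=0}f_a$. Then $\langle w,f\rangle=\langle s,x\circ f\rangle=0$, so $x\in P_{c_k}$ for each $k$. The element

$$\bar s:=s-\sum_kw_ks_{c_k}(x)$$

satisfies $x\circ\bar s=0$. The Peirce decomposition therefore gives $\bar s=\mathcal P_f\bar s=\mathcal P_fs\in\mathcal K$. Consequently,

$$\Sigma_w(p,p')=\sum_kw_k\,\Xi_{c_k}(x,x')+\langle x,\bar s'\rangle+\langle x',\bar s\rangle$$

has a factorization of order at most $nN_0+2n$. The last assertion holds because the kernel of a direct sum is the sum of the kernels of its summands. □

## 5 The Reformulation of WCP

### 5.1 General Maps

We first turn the factorization into linear equations.

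**Theorem 2** *For every $w\in\mathcal K$, there are an integer $N\le N(\mathbb V)$, an affine subspace $\mathcal N\subseteq\mathcal S^N\times\mathcal S^N$ of dimension $\dim\mathcal S^N+n$, and an affine map $\pi:\mathcal S^N\times\mathcal S^N\to\mathbb V\times\mathbb V$ with the following properties.*

(i) *If $(Y,Z),(Y',Z')\in\mathcal N$ have images $(x,s),(x',s')$ under $\pi$, then*

$$\langle Y-Y',Z-Z'\rangle=\langle x-x',s-s'\rangle.$$

(ii) *If $(Y,Z)\in\mathcal N$ and $Y,Z\in\mathcal S^N_+$, then $\|\phi(\pi(Y,Z))\|^2\le4\langle Y,Z\rangle$.*

(iii) $\Gamma_w=\{\pi(Y,Z):\ (Y,Z)\in\mathcal N,\ Y,Z\in\mathcal S^N_+,\ \langle Y,Z\rangle=0\}$.

(iv) *$\mathcal N$ contains a pair of positive definite matrices.*

*Proof* Take a factorization $\frac12\Sigma_w(p,p')=\langle Y(p),Z(p')\rangle$ of least order $N$. Let $\mathcal E$ be the affine hull of the triples $(p,Y(p),Z(p))$ with $p\in\Gamma_w$. The identity

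$$\tfrac12[p,p']-\mathrm{Tr}\,w=\langle Y,Z'\rangle$$

is affine in each of the triples $(p,Y,Z)$ and $(p',Y',Z')$, so it holds on $\mathcal E\times\mathcal E$. Taking differences in both triples shows that the quadratic form $\langle Y,Z\rangle-\langle x,s\rangle$ vanishes on the direction space of $\mathcal E$.

This form has signature $(k,k)$ with $k=\dim\mathcal S^N+n$. By Witt's theorem, every totally isotropic subspace is contained in one of dimension $k$. Enlarge $\mathcal E$ accordingly to an affine space $\hat{\mathcal E}$.

Suppose that $(p_0,0,0)$ is a direction of $\hat{\mathcal E}$. By polarization, $[p_0,\cdot]$ is constant on $\Gamma_w$, so $p_0=0$ by Lemma 2(i). Thus $\hat{\mathcal E}$ is the graph of an affine map $\pi$ over a $k$-dimensional affine space $\mathcal N$ of pairs $(Y,Z)$. Extend $\pi$ affinely to all pairs. Isotropy gives (i).

For (ii) we use Minty's argument [10]. Let $(x,s)=\pi(Y,Z)$, and let $p'=(x',s'):=p(x-s)$ be given by (3.1). Then $x-x'=s-s'=\frac12\phi(x,s)$, and $\langle Y(p'),Z(p')\rangle=0$ by (3.3). Hence (i) gives

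$$\tfrac14\|\phi(x,s)\|^2=\langle Y-Y(p'),Z-Z(p')\rangle\le\langle Y,Z\rangle.$$

By (ii), the right side of (iii) is contained in $\Gamma_w$. The pairs $(Y(p),Z(p))$ give the reverse inclusion.

Finally, if all $Y(p)$, or all $Z(p)$, had a common null vector, we could compress both factors to its orthogonal complement and lower $N$. Hence an average of finitely many pairs $(Y(p),Z(p))$ is positive definite in both components. This proves (iv). □

Let $G$ be an affine map with $\dim\mathcal S^N-n$ components and zero set $\mathcal N$. Define

$$\tilde F(Y,Z,y):=\begin{pmatrix}F(\pi(Y,Z),y)\\G(Y,Z)\end{pmatrix}.\tag{5.1}$$

This map has $\dim\mathcal S^N+m$ components, so (1.2) has exactly the format of (1.1) with zero weight.

**Theorem 3** *Let $\mathbb V$ be any Euclidean Jordan algebra and $w\in\mathcal K$. For every $F$, the map $(Y,Z,y)\mapsto(\pi(Y,Z),y)$ sends the solution set of SDCP (1.2), with $\tilde F$ given by (5.1), onto the solution set of WCP (1.1). If $F$ satisfies Assumption 3.1, then so does $\tilde F$.*

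*Proof* The first claim is Theorem 2(iii). The matrices $\tilde F'_y$ and $F'_y$ have the same rank. Let $(\Delta Y,\Delta Z,\Delta y)$ be a null vector of $\tilde F'$. Then $(\Delta Y,\Delta Z)$ is a direction of $\mathcal N$, and its image $(\Delta x,\Delta s)$ under the linear part of $\pi$ satisfies $F'(\Delta x,\Delta s,\Delta y)=0$. Theorem 2(i) gives $\langle\Delta Y,\Delta Z\rangle=\langle\Delta x,\Delta s\rangle\ge0$. □

Two remarks on Theorem 3 are in order.

(i) The reduction also transfers approximate solutions. If $(Y,Z,y)$ satisfies the first three conditions in (1.2) and $\langle Y,Z\rangle\le\varepsilon$, then its image satisfies $F=0$ and $\|\phi\|\le2\sqrt\varepsilon$.

(ii) If all simple ideals of $\mathbb V$ have dimension at most $b$, the construction can be applied to each of them separately. By fact (iv) of Sect. 2, each block is then replaced by one semidefinite block whose order is bounded in terms of $b$ alone. The number of variables grows by at most a constant factor, whatever the weight.

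### 5.2 Affine Maps

We call (1.1) *strictly feasible* if $F$ has a zero with $x,s\in\mathrm{int}\,\mathcal K$, and likewise for (1.2).

**Theorem 4** *Let $F$ be affine and satisfy Assumption 3.1.*

(i) *The objective of*

$$\min\ \langle Y,Z\rangle\quad\text{s.t.}\quad\tilde F(Y,Z,y)=0,\quad Y,Z\in\mathcal S^N_+\tag{5.2}$$

*is a convex quadratic function on the affine set $\{\tilde F=0\}$, so (5.2) can be written as a semidefinite program. The solutions of WCP are exactly the images of its feasible points with objective value zero.*

(ii) *If WCP is strictly feasible, then so is SDCP (1.2).*

*Proof* Part (i) follows from Theorem 3. As in [8], the epigraph of the convex quadratic is written as a linear matrix inequality by a Schur complement.

For (ii), let $\mathcal M$ be the projection of $\{F=0\}$ to $\mathbb V\times\mathbb V$, and let $\mathcal C:=\pi(\mathcal N\cap(\mathcal S^N_+\times\mathcal S^N_+))$. The convex set $\mathcal C$ contains $\Gamma_w$, so it has interior points by Lemma 2(i). By Theorem 2(iv) and the rules for relative interiors [14, Sect. 6], each interior point of $\mathcal C$ is the image of a positive definite pair in $\mathcal N$. It therefore suffices to show that $\mathcal M$ meets $\mathrm{int}\,\mathcal C$.

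Suppose that it does not. By separation, there are $p_0=(x_0,s_0)\ne0$ and $\beta\in\mathcal R$ such that $[p_0,\cdot]=\beta$ on $\mathcal M$ and $[p_0,\cdot]\ge\beta$ on $\mathcal C$. Lemma 2(i) gives $p_0\in\mathcal K\times\mathcal K$, and strict feasibility then gives $\beta>0$.

By Assumption 3.1, the direction space $\mathcal M_0$ of $\mathcal M$ has dimension at least $n$, and $[p,p]\ge0$ on it. If $[p_0,p_0]>0$, then $[p,p]\ge0$ on the larger space $\mathcal M_0+\mathcal Rp_0$. This is impossible for a form of signature $(n,n)$. Hence $\langle x_0,s_0\rangle=0$, and Lemma 2(ii) yields $\beta\le0$, a contradiction. □

## 6 Conclusion and Final Discussion

We have shown that, on every symmetric cone and for every weight in it, the condition $x\circ s=w$ is an affine image of ordinary semidefinite complementarity on an affine subspace. The map preserves the quadratic form that defines monotonicity. Monotone weighted problems therefore model nothing beyond monotone unweighted semidefinite problems, although they may do so with far fewer variables. In the affine case they are semidefinite programs.

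What we have not obtained is an estimate of $N(\mathbb V)$. Theorem 1 rests on a finite subcover whose size is not controlled. It remains open whether $N(\mathcal S^k)$ can be taken polynomial in $k$. A positive answer would extend the size guarantee from products of bounded blocks to all symmetric cones. A negative answer would show that weights give much shorter models than any reformulation of this kind.

## References

1. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
2. Chi, X., Gowda, M.S., Tao, J.: The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. J. Glob. Optim. **73**, 153–169 (2019)
3. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
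4. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
5. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
6. Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. **20**, 759–791 (2009)
7. Juditsky, A., Nemirovski, A.: On well-structured convex–concave saddle point problems and variational inequalities with monotone operators. Optim. Methods Softw. **37**, 1567–1602 (2022)
8. Kojima, M., Shida, M., Shindoh, S.: Reduction of monotone linear complementarity problems over cones to linear programs over cones. Acta Math. Vietnam. **22**, 147–157 (1997)
9. Kojima, M., Shindoh, S., Hara, S.: Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Optim. **7**, 86–125 (1997)
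10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
11. Monteiro, R.D.C., Pang, J.-S.: On two interior-point mappings for nonlinear semidefinite complementarity problems. Math. Oper. Res. **23**, 39–60 (1998)
12. Potra, F.A.: Weighted complementarity problems—a new paradigm for computing equilibria. SIAM J. Optim. **22**, 1634–1654 (2012)
13. Potra, F.A.: Sufficient weighted complementarity problems. Comput. Optim. Appl. **64**, 467–488 (2016)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
16. Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. **5**, 114–139 (2021)
17. Tang, J., Zhang, H.: A nonmonotone smoothing Newton algorithm for weighted complementarity problem. J. Optim. Theory Appl. **189**, 679–715 (2021)
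18. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
19. Yoshise, A.: Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. **17**, 1129–1153 (2006)
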